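# A Wilks Theorem for Targeted Learning at Conditional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional mutual information (CMI) has been proposed as a measure of data fairness, with targeted maximum likelihood (TMLE) as its estimator. TMLE is built from an influence function, and the influence function of CMI vanishes exactly when the data are fair. We ask what the algorithm does there. We show that it computes a likelihood ratio statistic: $2n$ times the estimate converges to $\chi^2_1$, for discrete or continuous variables, even if the initial fit of the association is inconsistent. Moreover, the signed square root of the estimate is asymptotically linear uniformly over the model, with a variance that never degenerates. This gives a calibrated test and a uniformly valid lower confidence bound without changing the estimator. We also identify the range of weak dependence in which Wald intervals can fail.

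## 1 Introduction

Rudoler, Asemota and Hooker [10] treat fairness as a property of the process that generates features $X$, a group label $G$ and an outcome $Y$. One of their criteria is $\Psi=I(Y;G\mid X)$. They estimate it by TMLE [13], because TMLE respects the constraint $\Psi\ge0$ and the one-step estimator does not. They note that first-order theory gives no guidance at $\Psi=0$, and they leave inference there open.

Their simulations suggest that targeting does more than enforce a sign. In one null design, both estimators start from the same fitted model. The one-step estimator has bias $-0.0097$ and coverage $0.00$, while TMLE has bias $0.00013$ and coverage $1.00$. The two are usually regarded as asymptotically interchangeable. What is targeting doing when there is no influence function to target?

The answer comes from the form of their update. It multiplies a fitted conditional law $q$ by a power of $q/(q_Gq_Y)$, and the power $-1$ returns the product of the margins. Every targeting path therefore passes through conditional independence, and each step fits a one-parameter model that contains a null distribution. The difficulty is that the margins of this distribution are wrong, they move at each step, and the direction of the next step depends on the evaluation data.

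We make four contributions:

- We prove that $2n\hat\Psi\to\chi^2_1$ under conditional independence, after any number of updates beyond the first. Only the margins need to be estimated accurately.
- We derive one expansion for the signed root of $\hat\Psi$ that holds at, near and far from the null. Convergence of the algorithm is proved, not assumed.
- We obtain uniformly valid lower confidence bounds. For nuisance error $r$, we show that Wald intervals can fail throughout $n^{-1}\ll\Psi\ll nr^4$ and are valid above that range.
- We show that the Wilks limit can fail with a single update, or with nuisance error of exact order $n^{-1/4}$.

Section 2 states the results. Sections 3 and 4 compare them with the numbers published in [10], and Section 5 discusses their scope. Proofs are in the appendices.

**Related Work.** The closest result is due to Sánchez-Becerra [11], who studies the variance of treatment effects in experiments with known assignment probabilities. He shows that a multi-step regression estimator has a scaled chi-squared limit at zero. He also obtains uniform one-sided inference through a pseudo-parameter lying below the target, an idea we reuse. Our setting has no known nuisance, and our estimator is a nonlinear iteration. Hudson [4] attains rate $n$ at the null for dissimilarity measures that include unconditional mutual information. He builds a new estimator that maximizes over a Donsker class of directions and is calibrated by the bootstrap. We need no complexity condition, and our limit is pivotal.

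For TMLE itself, Levy et al. [5] observe poor coverage near a degenerate point in simulations. Liu, Lopatto and Malenica [6] analyze targeting dynamics for weighted treatment effects, assuming a nondegenerate initial score. We know of no earlier limit law for iterated TMLE at a point where the influence function vanishes.

Tests of conditional independence can be built from residual covariances [12], including along a direction learned on a separate split [1, 7]. Those procedures are designed as tests and do not estimate CMI. Floodgate [15] gives lower confidence bounds for variable importance using a model for the covariates. Our proof uses the variational bound of Nguyen, Wainwright and Jordan [9], applied to CMI in [8]. Signed roots are classical in parametric likelihood theory [3, 14].

## 2 Inference at and near Conditional Independence

### 2.1 Setup

We observe $n$ independent evaluation copies of $O=(X,G,Y)\sim P$, with empirical law $P_n$, and an independent training sample $\mathcal T$. The law $P$ may change with $n$, so our limits are uniform over classes on which the assumptions hold uniformly.

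**Probability distributions.** The variables $G$ and $Y$ take values in arbitrary measurable spaces with reference probability measures $\mu$ and $\nu$. The binary case of [10] corresponds to uniform measures on two points. Let $p(g,y\mid x)$ be the true conditional density, and let $\iint$ denote integration against $\mu\otimes\nu$ at fixed $x$. For a conditional density $q$ with margins $q_G,q_Y$, write

$$q^\circ=q_Gq_Y,\qquad L_q=\log(q/q^\circ),\qquad E_qf=\iint fq,\qquad h_q=E_qL_q .$$

Then $\Psi=PL_p$. We write $\|f\|^2=\mathbb E\iint f^2$, where $\mathbb E$ averages over $X$.

**The estimator.** Let $q_0=\hat q$ be fitted on $\mathcal T$. The TMLE of [10], with exact line search, iterates

$$q_{k+1}\propto q_k\exp(\epsilon_kL_{q_k}).$$

Here $\epsilon_k$ maximizes $P_n\log q_{k+1}$, and is zero if there is no unique maximizer. The estimate is $\hat\Psi_k=P_nh_{q_k}$, and $\hat\sigma_k^2$ is the sample variance of $L_{q_k}(O_i)$. Define the *signed root* and its scale by

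$$T_k=\operatorname{sign}\Big\{\prod_{i<k}(1+\epsilon_i)\Big\}\sqrt{\hat\Psi_k},\qquad \hat\omega_k=\frac{\hat\sigma_k}{2\sqrt{\hat\Psi_k}}.$$

The sign records whether targeting has reversed the fitted association. We drop the subscript when $k$ is an arbitrary, possibly data-dependent, number of updates that is at least two.

**Assumptions.** The first update searches the path $\hat q^{(t)}\propto\hat q^\circ e^{tL_{\hat q}}$, which joins $\hat q^\circ$ at $t=0$ to $\hat q$ at $t=1$. We require only one point of this segment to be accurate.

- **(A1)** For a fixed $\delta>0$, we have $\delta\le p,\hat q\le1/\delta$. Also $\|L_{\hat q}\|>0$.
- **(A2)** For some $\bar t\in[0,1]$, which may depend on $P$ and $\mathcal T$, the quantities
$$r=n^{-1/2}+\|\hat q^{(\bar t)}-p\|,\qquad \kappa=\|L_{\hat q}\|_\infty/\|L_{\hat q}\|$$
satisfy $\sqrt n\,\kappa^3r^2\to0$ in probability.

The ratio $\kappa$ measures how concentrated the fitted association is. If $\kappa$ is bounded, taking $\bar t=1$ gives the familiar requirement $\|\hat q-p\|=o_P(n^{-1/4})$. Under conditional independence we may take $\bar t=0$ instead. Then only the two margins need this rate, and the fitted association can be wrong.

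### 2.2 The Null Distribution

**Proposition 1 (Wilks phenomenon).** *Suppose (A1) and (A2) hold and $Y\perp G\mid X$. Then*

$$2n\hat\Psi\xrightarrow{d}\chi^2_1,\qquad \hat\sigma^2/(2\hat\Psi)\xrightarrow{P}1 .$$

TMLE thus converges at rate $1/n$, although its nuisances converge at nonparametric rates. There is one degree of freedom regardless of the dimension of $X$ or the ranges of $G$ and $Y$. Taking $X$ constant covers unconditional mutual information.

The Wald statistic $\sqrt n\,\hat\Psi/\hat\sigma$ consequently converges to $|Z|/2$, with $Z$ standard normal. At the null, the nominal $95\%$ Wald interval has limiting coverage $\mathbb P(|Z|\le3.92)\approx0.9999$. The nominal $5\%$ one-sided rule of [10] has limiting size $\mathbb P(|Z|>3.29)\approx0.001$. Rejecting when $2n\hat\Psi>3.84$ restores size $0.05$.

### 2.3 The Signed Root

Proposition 1 is a special case of our main result.

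**Proposition 2 (uniform asymptotic linearity).** *Suppose (A1) and (A2) hold. There are a number $\beta$ and a mean-zero function $\varphi$, depending only on $P$ and $\mathcal T$, such that with $\omega^2=P\varphi^2$,*

$$\sup_{k\ge2}|T_k-\beta-P_n\varphi|=O_P(\kappa^3r^2),\qquad \sup_{k\ge2}|\hat\omega_k^2-\omega^2|=O_P(\kappa^3r),$$

*and $\sqrt n\,(T-\beta)/\hat\omega\xrightarrow{d}\mathcal N(0,1)$. For a constant $C$ depending only on $\delta$, with probability tending to one,*

$$0\le\Psi-\beta^2\le Cr^2,\qquad C^{-1}\le\omega^2\le C,\qquad |\omega^2-\tfrac12|\le C\kappa(\sqrt\Psi+r),$$

*and $\beta>0$ whenever $\Psi\ge Cr^2$.*

The number $\beta^2$ is the part of the CMI visible along the fitted direction. It is the best lower bound of [9] obtainable by rescaling that direction. Appendix C gives $\beta$ and $\varphi$ explicitly.

### 2.4 Confidence Bounds

Proposition 2 suggests forming Wald limits on the square-root scale:

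$$\underline\Psi=\Big(T-\frac{z_{1-\alpha}\hat\omega}{\sqrt n}\Big)_+^2,\qquad 
\mathcal I=\Big[\Big(|T|-\frac{z_{1-\alpha/2}\hat\omega}{\sqrt n}\Big)_+^2,\ \Big(|T|+\frac{z_{1-\alpha/2}\hat\omega}{\sqrt n}\Big)^2\Big].$$

**Proposition 3 (coverage).** *Suppose (A1) and (A2) hold and $0<\alpha<1/2$.*

*(a) Without any condition on the size of $\Psi$, $\liminf\mathbb P(\underline\Psi\le\Psi)\ge1-\alpha$.*

*(b) If $n\Psi\to0$, or if $\Psi/(nr^4)\to\infty$ in probability, then $\underline\Psi$ and $\mathcal I$ both have limiting coverage exactly $1-\alpha$.*

*(c) If $\Psi/(nr^4)\to\infty$ in probability, then $\hat\Psi-\Psi=(P_n-P)L_p+o_P(\sqrt{\Psi/n})$, and the ordinary Wald interval has nominal limiting coverage.*

Part (c) says that TMLE is efficient away from the null. The range between the two cases in (b) is a real obstruction for upper limits.

**Proposition 4 (weak dependence).** *Let $n^{-1/2}\ll r_n\ll n^{-1/4}$ and $n^{-1}\ll\psi_n\ll nr_n^4$. For binary $G$ and $Y$ there are a fit $\hat q$, a family of laws $\mathcal P_n$ and a member $P_0\in\mathcal P_n$ with the following properties.*

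*(a) Throughout $\mathcal P_n$, (A1) and (A2) hold with $\kappa=O(1)$, $r=O(r_n)$ and $\Psi\asymp\psi_n$.*

*(b) Any interval whose upper endpoint is $\Psi(P_0)+O_P(\sqrt{\psi_n/n})$ under $P_0$ has worst-case coverage over $\mathcal P_n$ tending to zero. This includes $\mathcal I$ and the Wald interval.*

The proof is a standard random-sign argument, as used for quadratic functionals in [2]. With $r_n=n^{-1/3}$, Wald intervals cover at $\Psi=0$ and at fixed $\Psi>0$, but can fail anywhere in $n^{-1}\ll\Psi\ll n^{-1/3}$.

### 2.5 The Role of Iteration

**Proposition 5 (sharpness).** *Suppose $Y\perp G\mid X$.*

*(a) If (A1) and (A2) hold and $n\|L_{\hat q}\|^2\to\infty$ in probability, the one-step estimator satisfies $nP_nL_{\hat q}\to-\infty$ in probability. Its Wald coverage tends to zero.*

*(b) There is an example satisfying (A1) and (A2) in which a single update gives $n\hat\Psi_1\to\infty$ in probability.*

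*(c) There is an example satisfying (A1), with $\kappa=O(1)$ and $r\asymp n^{-1/4}$, in which $2n\hat\Psi_k$ has a noncentral chi-squared limit for every $k\ge1$.*

The reason for (b) is that $L_{\hat q}$ has main effects in $g$ and $y$, which pick up errors in the margins at first order. The first update shrinks the spurious association, and recomputing $L_q$ then removes most of those main effects. The second update is therefore taken in a direction nearly orthogonal to the margins.

## 3 Simulations

We ran no new simulations. The table rescales the null results in the CMI appendix of [10], with $n$ the evaluation size. Parentheses give Monte Carlo standard errors.

| | Mean of $2n\hat\Psi$ | Wald coverage | Rejection rate | Mean of $2n\times$ one-step |
|---|---|---|---|---|
| Limit predicted here | 1 (mean of $\chi^2_1$) | 0.9999 | 0.001 | diverges to $-\infty$ |
| Coupling design, $n=5000$ | 1.28 (0.15) | 1.00 | 0.00 | $-97$ |
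| Conditioning design, $n=2500$ | 2.84 (0.22) | 0.97 | 0.09 | $-93$ |

The coupling design, with three features, is consistent with the limit. The conditioning design, with thirty features and half the data, is not. Errors in the margins can cause such inflation, as in Proposition 5(c), but we have not verified that they are the cause here. Both designs have Gaussian features and do not satisfy (A1) exactly, so the comparison is only illustrative.

## 4 Data Analysis

The estimates in [10] can be recalibrated from their reported values, assuming (A1) and (A2). The ranges below reflect rounding.

**Adult-Income.** With $n=19{,}813$ and $\hat\Psi=0.0008$, the statistic $2n\hat\Psi$ lies between 29 and 34, giving a $p$-value below $10^{-7}$. The relation $\hat\sigma^2\approx2\hat\Psi$ predicts a Wald half-width between $0.00054$ and $0.00057$. The reported interval has half-width about $0.00055$.

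**Law School.** With $n=8320$ and $\hat\Psi=0.0001$, the statistic lies between 0.8 and 2.5, giving a $p$-value above $0.1$. By Proposition 4, the small reported upper limit does not by itself certify that the CMI is small.

## 5 Discussion

TMLE and the one-step estimator agree to first order when the influence function is nonzero. For CMI they separate when it vanishes: the one-step estimator is dominated by nuisance error, while TMLE behaves like a parametric likelihood ratio statistic. An auditor can therefore use a single targeted fit for estimation, testing and a lower bound on unfairness.

**Limitations and Future Work.** We analyze exact line search with one sample split. The description in [10] permits other likelihood-increasing steps, which our proof does not cover, and we do not treat cross-fitting. We require each margin to converge faster than $n^{-1/4}$, whereas some dedicated tests [12] need only a product of rates. We have not optimized the power of $\kappa$ in (A2). Other divergences from a model also have targeting paths that pass through the model, and it would be useful to know which of them obey a Wilks theorem.

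## Generative AI Usage Disclosure

This paper was written by an AI system. No code was run. The empirical figures in Sections 3 and 4 are calculated from values reported in [10].

## Appendix A. Geometry of the Targeting Step

We separate the size of an association from its direction, so that the direction stays defined as the size passes through zero.

Let $\eta(u)=\int_0^1ve^{vu}\,dv$ and $\zeta_\tau(u)=(e^{\tau u}-1)/\tau$, with $\zeta_0(u)=u$. Then $\eta>0$, $\eta(0)=1/2$, and

$$ue^{\tau u}=\tau u^2\eta(\tau u)+\zeta_\tau(u).\tag{1}$$

Call a function *additive* if it is a function of $(x,g)$ plus a function of $(x,y)$. The map $\Pi f=f-\int f\,d\mu-\int f\,d\nu+\iint f$ is the orthogonal projection that removes additive functions. Let $P^\circ$ be the law with conditional density $p^\circ$ and the true law of $X$.

A *state* is a triple $(q,\tau,U)$ with $q=q^\circ e^{\tau U}$ and

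$$\int\zeta_\tau(U)\,q_Y\,d\nu=\int\zeta_\tau(U)\,q_G\,d\mu=0.\tag{2}$$

For $\tau\ne0$, (2) is automatic, because $q$ and $q^\circ$ have the same margins. By (1) and (2),

$$E_qU=\tau j,\qquad h_q=\tau^2j,\qquad\text{where } j=\iint q^\circ U^2\eta(\tau U).\tag{3}$$

By (2), we also have $\iint\zeta_\tau(U)p^\circ=\iint\zeta_\tau(U)(p_G-q_G)(p_Y-q_Y)$. Hence

$$|P^\circ\zeta_\tau(U)|\le\|\zeta_\tau(U)\|_\infty\,\|p_G-q_G\|\,\|p_Y-q_Y\|.\tag{4}$$

**Lemma 1 (one update).** *Let $(q,\tau,U)$ be a state with $\tau\ne0$ and $|U|\le m$. For $\lambda\in\mathbb R$, let $q_\lambda\propto qe^{(\lambda-\tau)U}$. There is an additive function $N(\lambda)$, smooth in $\lambda$, such that*

$$\big(q_\lambda,\ \lambda,\ U-(\lambda-\tau)N(\lambda)\big)$$

*is a state. Its derivatives satisfy $|N^{(i)}(\lambda)|\le Cm^{2+i}$ for $i=0,1,2$, with $C$ absolute. Moreover $N(\tau)$ equals*

$$N^*(q,\tau,U):=\int U^2\eta(\tau U)q_Y\,d\nu+\int U^2\eta(\tau U)q_G\,d\mu-j.$$

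*Proof.* Since $q_\lambda\propto q^\circ e^{\lambda U}$, computing its margins gives $L_{q_\lambda}=\lambda U-\Lambda(\lambda)$, where

$$\Lambda(\lambda)=\log\int e^{\lambda U}q_Y\,d\nu+\log\int e^{\lambda U}q_G\,d\mu-\log\iint e^{\lambda U}q^\circ .$$

This function is additive and vanishes at $\lambda=0$ and $\lambda=\tau$. Therefore $\Lambda(\lambda)=\lambda(\lambda-\tau)N(\lambda)$, where $N$ is the second divided difference

$$N(\lambda)=\int_{v_1,v_2\ge0,\ v_1+v_2\le1}\Lambda''(v_1\tau+v_2\lambda)\,dv .$$

Each derivative of $\Lambda$ is a signed sum of three cumulants of variables bounded by $m$, which gives the bounds. Condition (2) holds for $\lambda\neq0$ and extends to $\lambda=0$ by continuity. Finally $N(\tau)=\Lambda'(\tau)/\tau$, which equals $N^*$ by (1) and (2). ∎

**Lemma 2 (size of the direction).** *If a state has $|\log q|\le B$, then $\|U\|\le C_B\|\Pi U\|$.*

*Proof.* The function $\tau U=L_q$ is bounded. So, with constants depending on $B$, we have $U\zeta_\tau(U)\gtrsim U^2$ and $|\zeta_\tau(U)|\lesssim|U|$. By (2), $\zeta_\tau(U)$ is orthogonal under $q^\circ$ to the additive function $U-\Pi U$. Thus

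$$\|U\|^2\lesssim\mathbb E\iint q^\circ U\zeta_\tau(U)=\mathbb E\iint q^\circ(\Pi U)\zeta_\tau(U)\lesssim\|\Pi U\|\,\|U\|.\qquad∎$$

## Appendix B. Stability of the Iteration

Condition on $\mathcal T$, and put $\Delta=\kappa^3r^2$. Since $r\ge n^{-1/2}$, (A2) gives $\kappa^3r\le\sqrt n\Delta\to0$. Note that $\kappa\ge1$. Bounds on functions are in the supremum norm unless $\|\cdot\|$ appears.

**The iterates as states.** Let $s=\|L_{\hat q}\|$ and $U_0=L_{\hat q}/s$. Then $\|U_0\|=1$, $|U_0|\le\kappa$ and $s\kappa\le3\log(1/\delta)$. Start from $(\hat q,s,U_0)$ and apply Lemma 1 with $\lambda=(1+\epsilon_k)\tau_k$. This represents the iterates as states $(q_k,\tau_k,U_k)$, with $\tau_k=s\prod_{i<k}(1+\epsilon_i)$ and $\Pi U_k=\Pi U_0$. If $\tau_k=0$, the algorithm stays at that state. Write $S_k=P_n[U_k-E_{q_k}U_k]$.

**The reference state.** Let $\mathcal U(\lambda)=U_0-(\lambda-s)N(\lambda)$ be the direction along the first path. Put

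$$\bar\tau=\bar ts,\qquad\bar q=\hat q^{(\bar t)},\qquad\bar U=\mathcal U(\bar\tau),\qquad V=\mathcal U'(\bar\tau).$$

Let $\bar N$ and $\bar j$ be the values of $N^*$ and $j$ at the state $(\bar q,\bar\tau,\bar U)$. All of these are fixed given $\mathcal T$.

For $|\lambda|\lesssim1/\kappa$, Lemma 1 gives $|\mathcal U|\lesssim\kappa$, $|\mathcal U'|\lesssim\kappa^2$ and $|\mathcal U''|\lesssim\kappa^3$. Also $|\log\bar q|\lesssim1$ and $|\bar N|+|\bar j|\lesssim\kappa^2$. Lemma 2, applied to the initial and reference states, gives $\|\bar U\|\asymp\|\Pi U_0\|\asymp1$. Set $v_0(x)=\iint(\Pi U_0)^2$, so that $v_0\le\kappa^2$ and $Pv_0\asymp1$.

**The good event.** Fix $M$. Let $\mathcal E$ be the event that $|(P_n-P)f|\le M(Pf^2/n)^{1/2}$ for each of the eleven functions

$$v_0,\quad\bar U,\quad\bar U^2,\quad V,\quad\bar N,\quad\bar j,\quad\iint(U_0^2+\bar U^2),\quad u-E_{\bar q}u\ \ (u=U_0,\bar U,V,\bar N).$$

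By Chebyshev's inequality, $\mathcal E$ has probability at least $1-11/M^2$. We argue deterministically on $\mathcal E$, with $\kappa^3r$ sufficiently small. Implicit constants depend on $\delta$ and $M$ but never on $k$. For quantities fixed given $\mathcal T$, they depend only on $\delta$.

On $\mathcal E$ we have $P_nv_0\gtrsim1$. Since $\|p-\bar q\|\le r$, we also have

$$|P_n[u-E_{\bar q}u]|\lesssim r\|u\|,\qquad u=U_0,\bar U,V,\bar N.\tag{5}$$

**Line search.** Suppose $|\log q|\lesssim1$, $|U|\lesssim\kappa$ and $\Pi U=\Pi U_0$, and suppose $S=P_n[U-E_qU]$ is $O(r)$. The log-likelihood of the tilt $\propto qe^{dU}$ is concave in $d$, with slope $S$ at zero. For $|d|\le1/\kappa$ the tilted density is bounded below, so the conditional variance of $U$ under it is $\gtrsim v_0$. The second derivative is therefore at most $-c$ on that interval, for a constant $c>0$. It follows that the maximizer exists, is unique, and satisfies

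$$|d|\le|S|/c.\tag{6}$$

**Lemma 3 (stability).** *We have $\mathbb P(\tau_1=0\mid\mathcal T)\lesssim\kappa/\sqrt n$. On $\mathcal E\cap\{\tau_1\ne0\}$, for all $k\ge2$,*

$$|\tau_k-\bar\tau|\lesssim r,\qquad|\log q_k-\log\bar q|\lesssim\kappa r,\qquad|U_k-\bar U|\lesssim\kappa^2r,\tag{7}$$

$$|S_k|\lesssim\Delta,\qquad|(P_n-P)(U_k-\bar U)|\lesssim\Delta.\tag{8}$$

*Proof.* If $\tau_1=0$, then $P_n[U_0-E_{\hat q^\circ}U_0]=0$. The summands are bounded by $2\kappa$ and have variance at least $\delta Pv_0\gtrsim1$. The Berry–Esseen theorem bounds the probability of any single value by $O(\kappa/\sqrt n)$.

*First update.* The first path consists of the tilts $\propto\bar qe^{(\lambda-\bar\tau)U_0}$. By (5) and (6), $|\tau_1-\bar\tau|\lesssim r$. Taylor expansion of $\mathcal U$ gives

$$U_1=\bar U+(\tau_1-\bar\tau)V+O(\Delta).\tag{9}$$

Thus (7) holds for $k=1$.

Along this path, the derivative of the conditional mean of $\bar U$ is its conditional covariance with $U_0$. Hence $|E_{q_1}\bar U-E_{\bar q}\bar U|\lesssim r\iint(U_0^2+\bar U^2)$, and the right side has empirical mean $O(r)$ on $\mathcal E$. With (5), this gives $P_n[\bar U-E_{q_1}\bar U]=O(r)$. By (5) and (7), $P_n[V-E_{q_1}V]=O(\kappa^3r)$. Substituting in (9) yields $|S_1|\lesssim r$.

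*Later updates.* Let $d_i=\tau_{i+1}-\tau_i$. By (6), $|d_1|\le C_1r$ for a constant $C_1$. Suppose inductively that $|d_i|\le2^{1-i}C_1r$ for $1\le i\le k$, and that $\tau_1,\dots,\tau_k$ are nonzero.

Lemma 1 gives $U_{i+1}=U_i-d_iN_i$ with $|N_i|\le C\|U_i\|_\infty^2$. Since $\sum_i|d_i|\le2C_1r$ and $\kappa r$ is small, $\|U_i\|_\infty\le\|U_1\|_\infty+\kappa$ for all $i\le k+1$. Summing the increments shows that (7) holds up to index $k+1$, with constants free of $k$.

The derivatives of $u^2\eta(\tau u)$ in $u$ and in $\tau$ are $O(\kappa)$ and $O(\kappa^3)$ when $|u|\lesssim\kappa$ and $|\tau|\lesssim1/\kappa$. By (7), the margins of $q_i$ and $\bar q$ differ by $O(\kappa r)$. Together with the bound on $N'$, this gives

$$N_i=N^*(q_i,\tau_i,U_i)+O(\kappa^3r)=\bar N+O(\kappa^3r).\tag{10}$$

The first-order condition for the step is $P_n[U_k-E_{q_{k+1}}U_k]=0$. Therefore, by (5), (7) and (10),

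$$S_{k+1}=-d_k\,P_n[N_k-E_{q_{k+1}}N_k]=O(|d_k|\kappa^3r).$$

If $\tau_{k+1}=0$, the state never changes again. Otherwise (6) gives $|d_{k+1}|\le|d_k|/2$ once $\kappa^3r$ is small. This closes the induction and proves (7) and the first part of (8). In particular, the iterates converge geometrically.

Finally, (9) and (10) give

$$U_k-\bar U=(\tau_1-\bar\tau)V-(\tau_k-\tau_1)\bar N+O(\Delta).$$

Both coefficients are $O(r)$. On $\mathcal E$, both $(P_n-P)V$ and $(P_n-P)\bar N$ are $O(\kappa^2r)$. This proves the second part of (8). ∎

## Appendix C. Signed Root Derivation

We prove Proposition 2 and then deduce Proposition 1.

**The visible information.** Define

$$F(\lambda)=\lambda P\bar U-P^\circ(e^{\lambda\bar U}-1),\qquad J(\lambda)=P^\circ[\bar U^2\eta(\lambda\bar U)],\qquad\rho(\lambda)=\lambda\sqrt{J(\lambda)}.$$

The function $F$ is strictly concave and $F(0)=0$. By (1), $\rho^2=F-\lambda F'$. Differentiating gives $\rho'=-F''/(2\sqrt J)$. On $|\lambda-\bar\tau|\le1/\kappa$ we have $-F''\asymp J\asymp1$ and $|J'|\lesssim\kappa$.

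Taking margins contracts $\|\cdot\|$, so $\|L_p-\bar\tau\bar U\|=\|L_p-L_{\bar q}\|\lesssim r$. Also $\|p-p^\circ e^f\|\lesssim\|L_p-f\|$ for bounded $f$. Hence

$$F'(\bar\tau)=\mathbb E\iint(p-p^\circ e^{\bar\tau\bar U})\bar U=O(r).$$

So $F$ has a maximizer $\lambda_0=\bar\tau+O(r)$. With $\bar J=J(\bar\tau)$, set

$$\beta=\rho(\lambda_0),\qquad\varphi=\frac{\bar U-P\bar U}{2\sqrt{\bar J}}.$$

Then $\beta^2=F(\lambda_0)=\max F$. With $f=\lambda\bar U-L_p$, direct substitution gives $\Psi-F(\lambda)=P[e^f-1-f]$. This is nonnegative for every $\lambda$ and is $O(r^2)$ at $\lambda=\bar\tau$. Thus $0\le\Psi-\beta^2\lesssim r^2$.

By (3), $\Psi=P^\circ[L_p^2\eta(L_p)]\asymp\|L_p\|^2$. Moreover $\bar\tau\asymp\|L_{\bar q}\|=\|L_p\|+O(r)$. Therefore $\bar\tau\lesssim\sqrt\Psi+r$. If $\Psi\ge Cr^2$ for $C$ large, then $\lambda_0>0$ and so $\beta>0$.

**The variance.** We have $\delta Pv_0\le\operatorname{Var}_P\bar U\le\|\bar U\|^2/\delta$, so $\omega^2\asymp1$. In addition,

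$$4\bar J=2P^\circ\bar U^2+O(\kappa\bar\tau),\qquad P\bar U^2=P^\circ\bar U^2+O(\kappa\sqrt\Psi),\qquad P\bar U=\bar\tau P\bar j+O(r).$$

The second relation uses $\|p-p^\circ\|\lesssim\sqrt\Psi$, and the third uses (3). Since $P\bar j\lesssim1$, these give $\omega^2=\frac12+O(\kappa(\sqrt\Psi+r))$.

**The expansion.** Work on the event of Lemma 3. Fix $k\ge2$, omit the index, and put $J_n=P_nj$ and $\xi=(P_n-P)\bar U$. By (3), $T=\tau\sqrt{J_n}$. By (3) and (8),

$$\tau J_n=P_nU-S=PU+\xi+O(\Delta).\tag{11}$$

By (7), $\|p-q\|\lesssim\kappa r$, so (4) gives $P^\circ\zeta_\tau(U)=O(\Delta)$.

Consider the map $W\mapsto PW-P^\circ\zeta_\tau(W)$. Its derivative in a direction $f$ is $\mathbb E\iint(p-p^\circ e^{\tau W})f$. For $W$ on the segment from $\bar U$ to $U$, we have

$$\|L_p-\tau W\|\le\|L_p-\bar\tau\bar U\|+|\tau-\bar\tau|\,\|\bar U\|+|\tau|\,\|U-\bar U\|\lesssim\kappa r,$$

because $|\tau|\lesssim1/\kappa$. The map therefore changes by $O(\kappa r\cdot\kappa^2r)=O(\Delta)$ between $\bar U$ and $U$. By (1), its value at $\bar U$ is $F'(\tau)+\tau J(\tau)$. Substituting in (11),

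$$\tau\{J_n-J(\tau)\}=F'(\tau)+\xi+O(\Delta).\tag{12}$$

As in (10), $j=\bar j+O(\kappa^3r)$. On $\mathcal E$, $P_n\bar j=P\bar j+O(\kappa^2r)$. Since $\|\bar q^\circ-p^\circ\|\lesssim r$, also $P\bar j=\bar J+O(\kappa^2r)$. Hence $J_n=\bar J+O(\kappa^3r)$.

Now (12) and Cauchy's mean value theorem give

$$T-\rho(\tau)=\frac{F'(\tau)+\xi+O(\Delta)}{\sqrt{J_n}+\sqrt{J(\tau)}},\qquad\rho(\tau)-\beta=-\frac{F'(\tau)}{2\sqrt{J(\tilde\lambda)}},$$

for some $\tilde\lambda$ between $\lambda_0$ and $\tau$. Both denominators equal $2\sqrt{\bar J}+O(\kappa^3r)$, and $F'(\tau)$ and $\xi$ are $O(r)$. On adding the two equations, the terms in $F'(\tau)$ cancel up to $O(\Delta)$:

$$T-\beta=P_n\varphi+O(\Delta).$$

The bound is uniform in $k\ge2$. Since $M$ was arbitrary, this proves the first claim of Proposition 2.

**Studentization.** Since $|\varphi|\lesssim\kappa$ and $\omega\asymp1$, the Berry–Esseen theorem shows that $\sqrt nP_n\varphi/\omega$ is within $O(\kappa/\sqrt n)$ of standard normal in Kolmogorov distance, given $\mathcal T$. As $\sqrt n\Delta\to0$, the probability that $T_k=0$ for some $k\ge2$ tends to zero.

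Off that event, $\hat\omega_k^2$ is the sample variance of $U_k$ divided by $4J_n$. By (7) and the definition of $\mathcal E$, that sample variance is $\operatorname{Var}_P\bar U+O(\kappa^3r)$. So $\hat\omega_k^2=\omega^2+O(\kappa^3r)$, and Slutsky's theorem completes the proof of Proposition 2.

If $\Psi=0$, then $\beta=0$ and $\omega^2\to1/2$. Hence $\sqrt{2n}\,T\xrightarrow{d}\mathcal N(0,1)$ and $\hat\sigma^2/(2\hat\Psi)=2\hat\omega^2\to1$ in probability. This is Proposition 1. ∎

## Appendix D. Coverage Proofs

*Proof of Proposition 3.* (a) If $\underline\Psi>\Psi$, then $T-z_{1-\alpha}\hat\omega/\sqrt n>\sqrt\Psi\ge\beta$. By Proposition 2, the probability that $\sqrt n(T-\beta)/\hat\omega>z_{1-\alpha}$ tends to $\alpha$.

(b) We first show that $\sqrt n(\sqrt\Psi-\beta)\to0$ in both cases. If $n\Psi\to0$, this follows from $|\beta|\le\sqrt\Psi$. In the second case, $\Psi/r^2\to\infty$ because $nr^2\ge1$. Then $\beta>0$ and $\sqrt\Psi-\beta\le Cr^2/\sqrt\Psi=o_P(n^{-1/2})$.

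Thus $\sqrt n(T-\sqrt\Psi)/\hat\omega$ is asymptotically standard normal, which gives the claim for $\underline\Psi$. The interval $\mathcal I$ covers exactly when $\big||T|-\sqrt\Psi\big|\le z_{1-\alpha/2}\hat\omega/\sqrt n$. In the first case $\sqrt{n\Psi}\to0$, and in the second $T>0$ with probability tending to one. Either way, the limiting coverage is $1-\alpha$.

(c) Here $n\Psi\to\infty$. Squaring $T=\sqrt\Psi+P_n\varphi+o_P(n^{-1/2})$ gives

$$\hat\Psi-\Psi=2\sqrt\Psi\,P_n\varphi+o_P(\sqrt{\Psi/n}).$$

Also $\hat\sigma=2|T|\hat\omega=2\sqrt\Psi\,\omega\{1+o_P(1)\}$, which gives Wald coverage. Finally, $\sqrt\Psi=\beta+O(r)=\bar\tau\sqrt{\bar J}+O(r)$ and $\|\bar\tau\bar U-L_p\|\lesssim r$. So $2\sqrt\Psi\,P_n\varphi=(P_n-P)L_p+O_P(r/\sqrt n)$, and $r=o_P(\sqrt\Psi)$. ∎

For the examples, take $G,Y\in\{-1,1\}$ with uniform reference measures. The density $1+\vartheta gy$ has uniform margins and mutual information

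$$i(\vartheta)=\tfrac12\{(1+\vartheta)\log(1+\vartheta)+(1-\vartheta)\log(1-\vartheta)\}.$$

This satisfies $i(\vartheta)\ge\vartheta^2/2$, and $i(\vartheta)\sim\vartheta^2/2$ as $\vartheta\to0$.

*Proof of Proposition 4.* Let $X$ be uniform on $[0,1]$ and $p=1+\vartheta(x)gy$. Put $b=\sqrt{\psi_n}$ and $a=\min(b,r_n)$. The conditions on $\psi_n$ give $b\to0$ and $a^2\gg\sqrt{\psi_n/n}$.

On $[0,\frac12]$, set $\vartheta=b$. On $(\frac12,1]$, set $\vartheta=0$ for $P_0$. For the other members of $\mathcal P_n$, divide $(\frac12,1]$ into $B$ equal cells and set $\vartheta=\pm a$ on each, with any choice of signs. Let $\hat q$ be the density of $P_0$, and take $\bar t=1$. Then (a) holds, and every signed law has $\Psi\ge\Psi(P_0)+a^2/4$.

Let $n'$ be the total number of training and evaluation observations, and choose $B\gg n'^2$. Draw the signs uniformly at random. Given feature values with no two in the same cell, the labels have exactly their law under $P_0$. So the mixture is within total variation $n'^2/B\to0$ of sampling from $P_0$.

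An upper endpoint as in (b) is below $\Psi(P_0)+a^2/4$ with probability tending to one under $P_0$, and hence under the mixture. The average coverage over signs therefore tends to zero, and so does the worst case. Under $P_0$ we have $r=n^{-1/2}$ and $\Psi/(nr^4)\asymp n\psi_n\to\infty$. Propositions 2 and 3(c) then show that $\mathcal I$ and the Wald interval have endpoints of the form in (b). ∎

## Appendix E. Sharpness Examples

*Proof of Proposition 5.* (a) Here $P=P^\circ$, and Appendix C gives $\bar\tau\lesssim r$. Differentiating along the first path gives $\|\hat q^\circ-\bar q\|\lesssim\bar\tau$, so $\|\hat q^\circ-p\|\lesssim r$.

Write $L=L_{\hat q}$. By (4) at the initial state, $P(e^L-1)=O(s\kappa r^2)=o_P(s/\sqrt n)$. Also $P(e^L-1-L)\gtrsim s^2$ and $(P_n-P)L=O_P(s/\sqrt n)$. Thus, for a constant $c>0$,

$$P_nL\le-cs^2+O_P(s/\sqrt n).$$

The estimated standard error is $O_P(s/\sqrt n)$. Both claims now follow from $ns^2\to\infty$.

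(b) Take $X$ constant. Under $\hat q$, let $G$ be uniform and let $Y=1$ have probability $0.5$ in one group and $0.1$ in the other. The function $g\mapsto\int L_{\hat q}\,\hat q_Y\,d\nu$ equals $-\mathrm{KL}(\hat q_Y\,\|\,\hat q(\cdot\mid g))$. Its two values, about $-0.08$ and $-0.15$, are different.

Let $p=(1+n^{-1/3}g)\,\hat q_Y(y)$. Then (A1) and (A2) hold with $\bar t=0$, $\kappa$ constant and $r\asymp n^{-1/3}$. Along the first path, the slope of the log-likelihood at $\lambda=0$ is $c\,n^{-1/3}+O_P(n^{-1/2})$ for some $c\ne0$, and the curvature is bounded. Hence $|\tau_1|\gtrsim n^{-1/3}$ with probability tending to one. By (3), and (7) for $k=1$, we obtain $\hat\Psi_1\gtrsim n^{-2/3}$.

(c) Take $X$ constant, $\hat q=1+gy/2$ and $p=(1+n^{-1/4}g)(1+n^{-1/4}y)$. With $\bar t=0$, we have $r\asymp n^{-1/4}$. The first path is the family $1+\vartheta gy$, so the first update sets $\vartheta=P_n[GY]$, and later updates do not move. Since $\sqrt n\,P_n[GY]\xrightarrow{d}\mathcal N(1,1)$,

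$$2n\hat\Psi_k=2n\,i(P_n[GY])\xrightarrow{d}(Z+1)^2\qquad\text{for every }k\ge1.\qquad∎$$
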